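# The Extremes of a Lateral Inhibition Objective for PCA: A Counterexample and a Short Proof for Sufficient Inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the main theorem of Brause (1996), which asserts that the weight vectors at every extremum of a symmetric objective function for principal component analysis (PCA) are eigenvectors of the autocorrelation matrix. As printed, the theorem is false, even for the global minimum of a network of two neurons. It therefore cannot be proved at its printed strength.

We give a short, elementary proof of a corrected theorem. Consider $m$ neurons with at least $m$ inputs and unit weight vectors. Let $\beta>0$ be the inhibition factor and $\lambda_m$ the $m$th largest eigenvalue. The assertion holds for all local maxima. If $\beta\lambda_m\ge1$, it also holds for all local minima, and these are exactly the orthonormal systems of $m$ principal eigenvectors. This includes the whole operating range $\beta\lambda_m>2$ prescribed in the original paper. For global minima, $\beta\lambda_m>1/2$ suffices. Neither of the constants $1$ and $1/2$ can be lowered in general.

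**Keywords** Principal component analysis, Lateral inhibition, Objective function, Local minima, Trace inequality.

## 1. INTRODUCTION

A linear network can encode a signal compactly by producing outputs which have large variance and are mutually uncorrelated. If both demands are put into one objective function, all neurons can follow the same learning rule. The question is then whether the optimal weights really are the principal eigenvectors, or whether the network accepts some correlation in exchange for more variance.

### 1.1 The Objective Function

Let the input $\mathbf x\in\mathbb R^n$ have the autocorrelation matrix $\mathbf C=\langle\mathbf x\mathbf x^T\rangle$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_n$. For $m\le n$ neurons with outputs $y_k=\mathbf b_k^T\mathbf x$ and a factor $\beta>0$, we study

$$
R(\mathbf b_1,\dots,\mathbf b_m)=\frac\beta4\sum_i\sum_{j\ne i}\langle y_iy_j\rangle^2-\frac12\sum_i\langle y_i^2\rangle,
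\qquad |\mathbf b_k|=1. \tag{1.1}
$$

All extrema are taken under these length constraints. We call the weights a *principal system* if they are orthonormal eigenvectors of $\mathbf C$ whose eigenvalues are $\lambda_1,\dots,\lambda_m$ in some order. Every principal system has $R=-\Lambda/2$, where $\Lambda=\lambda_1+\dots+\lambda_m$.

The theorem in Appendix A of Brause (1996) states, without any condition on $\beta$, that all $\mathbf b_k$ are eigenvectors of $\mathbf C$ at an extremum of (1.1).

### 1.2 PCA by Symmetric Objectives

The closest earlier work is that of Leen (1991). For a closely related network he found the critical coupling $1/(\lambda_i+\lambda_j)$ for the stability of the PCA state, as well as equilibria which mix principal eigenvectors. Our two-neuron example is an instance of his phenomenon. Stability of the PCA state, however, does not exclude other minima.

Other symmetric objectives have been analyzed since. Pehlevan and Chklovskii (2015) add the same correlation penalty to a similarity matching cost. Möller (2020) maximizes squared variances under orthonormality constraints. Gemp et al. (2021) show that PCA is a strict Nash equilibrium of a symmetric game with normalized penalties. Chavent and Chavent (2024) bound several measures of explained variance by $\Lambda$ for non-orthogonal unit vectors.

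Several of our tools are familiar. Baldi and Hornik (1989) excluded unwanted stationary points of a PCA network by perturbing them. Moving several vectors along one common direction is a device used for the frame potential by Benedetto and Fickus (2003). Appendix B adapts the usual proof of the maximum principle of Fan (1949). We know of no earlier proof of the corrected theorem, and our proofs do not rely on any of these results.

## 2. THE EXTREMES OF THE SYMMETRIC MODEL

### 2.1 The Stationarity Condition

As a function of $\mathbf b_k$ alone, the objective is a quadratic form plus a constant:

$$
R=\text{const}-\tfrac12\mathbf b_k^T\mathbf M_k\mathbf b_k,
\qquad
\mathbf M_k=\mathbf C-\beta\sum_{j\ne k}\mathbf C\mathbf b_j\mathbf b_j^T\mathbf C. \tag{2.1}
$$

The stationary points are therefore the solutions of

$$
\mathbf M_k\mathbf b_k=\theta_k\mathbf b_k,\qquad k=1,\dots,m. \tag{2.2}
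$$

The original proof checks that eigenvectors of $\mathbf C$ solve (2.2), and then uses a rank count to exclude other solutions. The second step fails. The matrix $\mathbf M_k$ depends on the unknown weights, and counting its eigenvectors does not determine their directions.

### 2.2 A Two-neuron Counterexample

Let $m=n=2$ and $\mathbf C=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1>\lambda_2>0$. Put $\sigma=\lambda_1+\lambda_2$ and $\delta=(\lambda_1-\lambda_2)/\sigma$, and consider

$$
\mathbf b_1=(\cos\alpha,\sin\alpha)^T,\qquad \mathbf b_2=(\cos\alpha,-\sin\alpha)^T,\qquad 0\le\alpha\le\pi/2 .
$$

The cross-correlation $g=\lambda_1\cos^2\alpha-\lambda_2\sin^2\alpha$ ranges over $[-\lambda_2,\lambda_1]$, and

$$
R=\tfrac12\beta g^2-\delta g-\tfrac12\sigma(1-\delta^2).
$$

For $\beta>\delta/\lambda_1$ the vertex $g=\delta/\beta$ lies in the interior of this interval, and its value is

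$$
R^*=-\tfrac12\sigma+\tfrac12\delta^2(\sigma-1/\beta). \tag{2.3}
$$

Up to signs and order, there are three pairs of eigenvectors. The pairs $(\mathbf e_1,\mathbf e_1)$ and $(\mathbf e_2,\mathbf e_2)$ are the endpoints of our family, so their values exceed $R^*$. The pair $(\mathbf e_1,\mathbf e_2)$ has the value $-\sigma/2$. A global minimum exists by compactness, but for

$$
\delta/\lambda_1<\beta<1/\sigma \tag{2.4}
$$

*no pair of eigenvectors attains it.*

For example, take $\mathbf C=\operatorname{diag}(3,2)$ and $\beta=1/6$. The vectors $(4/5,\pm3/5)^T$ give $R=-63/25$, while the eigenvector pairs give $-9/4$, $-5/3$ and $-5/2$. These parameters even satisfy the condition $\beta>1/(4\lambda_m)$ in eqn (2.20) of Brause (1996).

At the vertex we also have $\mathbf C(\mathbf b_1-\delta\mathbf b_2)=(2\lambda_1\lambda_2/\sigma)\mathbf b_1$, and likewise with $\mathbf b_1$ and $\mathbf b_2$ exchanged. Thus the mixed pair solves (2.2) for every $\beta>\delta/\lambda_1$. However strong the inhibition, stationarity alone cannot prove the theorem.

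### 2.3 Conditions on the Inhibition Factor

The corrected theorem consists of three statements.

| Kind of extremum | Condition | Weight vectors | Proof |
|---|---|---|---|
| local maximum | $\beta>0$ | eigenvectors of $\mathbf C$ | Appendix A |
| local minimum | $\beta\lambda_m\ge1$ | a principal system | Appendix A |
| global minimum | $\beta\lambda_m>1/2$ | a principal system | Appendix B |

In particular, the original assertion holds for *every* extremum when $\beta\lambda_m\ge1$. This covers the choice $\beta>2/\lambda_m$ in eqn (2.26) of Brause (1996) and the simulation in its Section 3.2.

The proof for local minima compares two signs. By moving two neurons, we see that a non-zero cross-correlation $\langle y_iy_j\rangle$ must have the same sign as the overlap $\mathbf b_i^T\mathbf b_j$. For $\beta\lambda_m\ge1$, however, the products of these two quantities have a non-positive sum. Hence all cross-correlations vanish, and (2.2) becomes the eigenvector equation of $\mathbf C$.

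Both constants are optimal among bounds on $\beta\lambda_m$ which hold for all $m$ and $\mathbf C$. For any $0<c<1/2$, condition (2.4) is met by $\beta=1$, $\lambda_2=c$ and $\lambda_1$ slightly larger than $c$. For any $0<c<1$, Appendix C gives a local minimum with $\beta\lambda_m=c$ which does not consist of eigenvectors.

## 3. CONCLUSION

The eigenvector theorem for (1.1) needs a hypothesis on the inhibition. With $\beta\lambda_m\ge1$ it is true, and every local minimum is then global and performs a PCA. The proof uses only the spectral theorem and the second derivative test. It requires neither a classification of the stationary points, nor distinct eigenvalues, nor an invertible $\mathbf C$. The convergence of the discrete learning rule also depends on the learning rate and is not treated here.

## 4. REFERENCES

P. Baldi, K. Hornik (1989). Neural networks and principal component analysis: Learning from examples without local minima; *Neural Networks*, Vol. 2, pp. 53-58

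J. Benedetto, M. Fickus (2003). Finite normalized tight frames; *Adv. Comput. Math.*, Vol. 18, pp. 357-385

R. Brause (1996). Sensor encoding using lateral inhibited, self-organized cellular neural networks; *Neural Networks*, Vol. 9, No. 1, pp. 99-120

M. Chavent, G. Chavent (2024). From explained variance of correlated components to PCA without orthogonality constraints; arXiv:2402.04692

K. Fan (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I; *Proc. Nat. Acad. Sci. USA*, Vol. 35, pp. 652-655

I. Gemp, B. McWilliams, C. Vernade, T. Graepel (2021). EigenGame: PCA as a Nash equilibrium; *Proc. ICLR*, arXiv:2010.00554

T. K. Leen (1991). Dynamics of learning in linear feature-discovery networks; *Network*, Vol. 2, pp. 85-105

R. Möller (2020). Derivation of symmetric PCA learning rules from a novel objective function; arXiv:2005.11689

C. Pehlevan, D. Chklovskii (2015). Optimization theory of Hebbian/anti-Hebbian networks for PCA and whitening; arXiv:1511.09468

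## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathbf B$ | $m\times n$ matrix with rows $\mathbf b_k^T$ |
| $\mathbf G=(g_{ij})=\mathbf B\mathbf C\mathbf B^T$ | output correlations $\langle y_iy_j\rangle$ |
| $\mathbf H=(h_{ij})=\mathbf B\mathbf B^T$ | overlaps of the weight vectors |
| $\mathbf D=\operatorname{diag}(d_k)$ | diagonal part of $\mathbf G$, with $d_k=g_{kk}$ |
| $\mathbf K=\mathbf G-\mathbf D$ | cross-correlations |
| $\mathbf U=\mathbf I-\mathbf K$ | lateral weights |
| $\boldsymbol\Theta=\operatorname{diag}(\theta_k)$ | multipliers in (2.2) |
| $\mathbf X\preceq\mathbf Y$ | $\mathbf Y-\mathbf X$ is positive semidefinite |
| $\Vert\mathbf X\Vert$ | Frobenius norm |

## APPENDIX A: THE LOCAL EXTREMES

**Theorem:**

*Let $\mathbf C$ be symmetric and positive semidefinite, $1\le m\le n$ and $\beta>0$.*

*(i) If $\beta\lambda_m\ge1$, the local minima of (1.1) are exactly the principal systems.*

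*(ii) At every local maximum of (1.1), all $\mathbf b_k$ are eigenvectors of $\mathbf C$.*

**Proof:**

Replacing $(\mathbf C,\beta)$ by $(\beta\mathbf C,1)$ multiplies $R$ by $\beta$, so we may assume $\beta=1$. At an extremum, (2.2) gives

$$
\mathbf U\mathbf B\mathbf C=\boldsymbol\Theta\mathbf B,\qquad \theta_k=d_k-\sum_{j\ne k}g_{jk}^2 . \tag{A.1}
$$

By (2.1), $\theta_k$ is the largest eigenvalue of $\mathbf M_k$ at a local minimum and the smallest at a local maximum. Otherwise we could turn $\mathbf b_k$ towards an eigenvector with a larger or smaller eigenvalue, respectively.

For $i\ne j$ we have $\mathbf M_i-\mathbf M_j=\mathbf C\mathbf b_i\mathbf b_i^T\mathbf C-\mathbf C\mathbf b_j\mathbf b_j^T\mathbf C$. Multiplying by $\mathbf b_j^T$ on the left and by $\mathbf b_i$ or $\mathbf b_j$ on the right yields

$$
(\theta_i-\theta_j)h_{ij}=(d_i-d_j)g_{ij}, \tag{A.2}
$$

$$
\mathbf b_j^T(\theta_i\mathbf I-\mathbf M_i)\mathbf b_j=\theta_i-\theta_j+d_j^2-g_{ij}^2 . \tag{A.3}
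$$

For vectors $\mathbf v_k\perp\mathbf b_k$, move the weights along $(\mathbf b_k+t\mathbf v_k)/|\mathbf b_k+t\mathbf v_k|$. At $t=0$,

$$
g_{ij}'=\mathbf v_i^T\mathbf C\mathbf b_j+\mathbf b_i^T\mathbf C\mathbf v_j,\qquad
g_{ij}''=2\mathbf v_i^T\mathbf C\mathbf v_j-(|\mathbf v_i|^2+|\mathbf v_j|^2)g_{ij}.
$$

Substituting into $R''=\sum_{i<j}\big((g_{ij}')^2+g_{ij}g_{ij}''\big)-\frac12\sum_kg_{kk}''$, we get

$$
R''=\sum_k\mathbf v_k^T(\theta_k\mathbf I-\mathbf M_k)\mathbf v_k
+2\sum_{i<j}\Big[(\mathbf v_i^T\mathbf C\mathbf b_j)(\mathbf b_i^T\mathbf C\mathbf v_j)+g_{ij}\,\mathbf v_i^T\mathbf C\mathbf v_j\Big]. \tag{A.4}
$$

**(i)** Consider a local minimum, and let $E=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)$. Some unit vector $\mathbf u\in E$ is orthogonal to the $m-1$ vectors $\mathbf C\mathbf b_j$, $j\ne k$. Hence

$$
\theta_k\ge\mathbf u^T\mathbf M_k\mathbf u=\mathbf u^T\mathbf C\mathbf u\ge\lambda_m>0 . \tag{A.5}
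$$

*Step 1: if $i\ne j$ and $g_{ij}\ne0$, then $g_{ij}h_{ij}>0$.*

Write $g=g_{ij}$ and $h=h_{ij}$, and suppose $gh\le0$. We have $d_id_j\ge g^2>0$, and (A.2) gives $(\theta_i-\theta_j)(d_i-d_j)=(\theta_i-\theta_j)^2h/g\le0$. Choose

$$
\mathbf v_i=d_i(\mathbf b_j-h\mathbf b_i),\qquad \mathbf v_j=-d_j(\mathbf b_i-h\mathbf b_j),
$$

and let all other $\mathbf v_k$ be zero. By (2.2) and (A.3), the first part of (A.4) is

$$
(\theta_i-\theta_j)(d_i^2-d_j^2)+2d_i^2d_j^2-g^2(d_i^2+d_j^2)<2d_i^2d_j^2 .
$$

The second part is

$$
-2d_id_j\Big[(d_i-gh)(d_j-gh)+g^2(1+h^2)-gh(d_i+d_j)\Big]\le-2d_i^2d_j^2 .
$$

Thus $R''<0$, which is impossible at a minimum.

*Step 2: $\mathbf G\succeq\mathbf I$.*

Since $\boldsymbol\Theta\preceq\mathbf D$ by (A.1) and $\mathbf G-\mathbf I=\mathbf D-\mathbf U$, it suffices to show $\mathbf U\preceq\boldsymbol\Theta$.

Suppose first that $\mathbf B\mathbf C$ is injective on $E$. Then $\mathbf B\mathbf e_1,\dots,\mathbf B\mathbf e_m$ form a basis of $\mathbb R^m$. By (A.1) they are eigenvectors of $\boldsymbol\Theta^{-1}\mathbf U$ with eigenvalues $1/\lambda_1,\dots,1/\lambda_m$, all at most $1$. The symmetric matrix $\boldsymbol\Theta^{-1/2}\mathbf U\boldsymbol\Theta^{-1/2}$ has the same eigenvalues, so $\mathbf U\preceq\boldsymbol\Theta$.

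Otherwise, some unit vector $\mathbf u\in E$ has $\mathbf B\mathbf C\mathbf u=\mathbf 0$, and then $\mathbf B\mathbf u=\mathbf 0$ by (A.1). Put $\mu=\mathbf u^T\mathbf C\mathbf u\ge1$. For any $\mathbf w\in\mathbb R^m$, the choice $\mathbf v_k=w_k\mathbf u$ in (A.4) gives

$$
0\le R''=\mathbf w^T(\boldsymbol\Theta-\mu\mathbf U)\mathbf w .
$$

Hence $\mathbf U\preceq\boldsymbol\Theta/\mu\preceq\boldsymbol\Theta$.

*Step 3: $\mathbf K=\mathbf 0$.*

Let $\mathbf q$ be the $k$th column of $\mathbf K$ and $\mathbf z=\mathbf B^T\mathbf q=\sum_{j\ne k}g_{jk}\mathbf b_j$. Eqn (2.2) reads $\theta_k\mathbf b_k=\mathbf C\mathbf b_k-\mathbf C\mathbf z$. Its scalar product with $\mathbf z$ is

$$
\theta_k\sum_{j\ne k}g_{jk}h_{jk}=\mathbf q^T(\mathbf I-\mathbf G)\mathbf q .
$$

By Step 1 the left side is positive unless $\mathbf q=\mathbf 0$. By Step 2 the right side is at most zero. So every column of $\mathbf K$ vanishes.

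*Step 4: the weights form a principal system.*

With $\mathbf K=\mathbf 0$ we have $\mathbf C\mathbf b_k=\theta_k\mathbf b_k$. For $j\ne k$ this gives $\theta_kh_{jk}=g_{jk}=0$, so the weights are orthonormal by (A.5). On their orthogonal complement, $\mathbf M_k$ agrees with $\mathbf C$. Since $\theta_k$ is the largest eigenvalue of $\mathbf M_k$, it is at least as large as every eigenvalue of $\mathbf C$ on that complement. Thus the system is principal.

Conversely, a global minimum exists, and we have just shown that it is principal. All principal systems have the same value of $R$, so all of them are global minima.

**(ii)** At a local maximum, the left side of (A.3) is at most zero. Adding the versions for $(i,j)$ and $(j,i)$ and using the Cauchy-Schwarz inequality, we get

$$
d_i^2+d_j^2\le2g_{ij}^2\le2d_id_j .
$$

So all $d_k$ and all $|g_{ij}|$ have a common value $d$. Equality in Cauchy-Schwarz gives $\mathbf C\mathbf b_i=\pm\mathbf C\mathbf b_j$. Changing the sign of a weight vector does not affect $R$, so we may assume $\mathbf C\mathbf b_k=\mathbf p$ for all $k$. Then $g_{ij}=d$, and (2.2) becomes

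$$
\big(1-(m-1)d\big)\,\mathbf C\mathbf b_k=\theta_k\mathbf b_k .
$$

This proves the claim unless $(m-1)d=1$.

In that case $m\ge2$ and $\theta_k=0$. Choose $\mathbf v_k=\mathbf p-d\mathbf b_k$, which is orthogonal to $\mathbf b_k$. The number $\kappa=|\mathbf v_k|^2=\mathbf v_k^T\mathbf p=|\mathbf p|^2-d^2$ and the vector $\mathbf C\mathbf v_k$ do not depend on $k$. Hence all $\mathbf v_i^T\mathbf C\mathbf v_j$ have a common value $\eta$, and (A.4) gives

$$
0\ge R''=m\big((m-1)\kappa^2-\eta\big)+m(m-1)(\kappa^2+d\eta)=2m(m-1)\kappa^2 .
$$

Therefore $\kappa=0$, that is, $\mathbf C\mathbf b_k=d\mathbf b_k$. Q.E.D.

## APPENDIX B: THE GLOBAL MINIMA

**Theorem:**

*Let $\mathbf C$ be symmetric and positive semidefinite, $1\le m\le n$ and $\lambda_m>0$. Then arbitrary unit vectors $\mathbf b_1,\dots,\mathbf b_m$ satisfy*

$$
\operatorname{tr}\mathbf G\le\Lambda+\frac{\|\mathbf K\|^2}{4\lambda_m}. \tag{B.1}
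$$

*If $\beta\lambda_m>1/2$, the global minima of (1.1) are exactly the principal systems.*

**Proof:**

Define $\mathbf T=f(\mathbf H)$ by applying $f(x)=\min(x-1,1)$ to the eigenvalues of $\mathbf H$, and put $\mathbf P=\mathbf B^T(\mathbf I-\mathbf T)\mathbf B$. For $x\ge0$ we have $(1-f(x))x=1-f(x)^2\in[0,1]$. The non-zero eigenvalues of $\mathbf P$ are those of $(\mathbf I-\mathbf T)\mathbf H=\mathbf I-\mathbf T^2$. Hence $\mathbf 0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P=m-\|\mathbf T\|^2$, so that

$$
\operatorname{tr}\mathbf G-\operatorname{tr}(\mathbf G\mathbf T)=\operatorname{tr}(\mathbf C\mathbf P)
=\lambda_m\operatorname{tr}\mathbf P+\sum_{a=1}^n(\lambda_a-\lambda_m)\,\mathbf e_a^T\mathbf P\mathbf e_a
\le\Lambda-\lambda_m\|\mathbf T\|^2 .
$$

Since $\mathbf T\preceq\mathbf H-\mathbf I$, the diagonal of $\mathbf T$ is non-positive. Thus

$$
\operatorname{tr}(\mathbf G\mathbf T)\le\operatorname{tr}(\mathbf K\mathbf T)\le\lambda_m\|\mathbf T\|^2+\frac{\|\mathbf K\|^2}{4\lambda_m}.
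$$

Adding the two inequalities proves (B.1). It follows that

$$
R\ge-\frac\Lambda2+\frac14\Big(\beta-\frac1{2\lambda_m}\Big)\|\mathbf K\|^2 .
$$

For $\beta\lambda_m>1/2$, every principal system is therefore a global minimum, and every global minimum has $\mathbf K=\mathbf 0$. Such a minimum is principal by (A.5) and Step 4 of Appendix A, which need only $\lambda_m>0$. Q.E.D.

## APPENDIX C: A SPURIOUS LOCAL MINIMUM

This appendix serves only to show that the constant $1$ in Appendix A is optimal.

**Theorem:**

*For every $0<c<1$ there are $m=n$, $\beta>0$ and a positive definite $\mathbf C$ with $\beta\lambda_m=c$ such that (1.1) has a local minimum at which at most one weight vector is an eigenvector of $\mathbf C$.*

**Proof:**

Let $\beta=1$ and $L=1/(1-c)$. Put

$$
s=c+\frac{2L}m,\qquad \varepsilon=L-c-\frac m{m-1}Ls .
$$

As $m\to\infty$ we have $s\to c$ and $\varepsilon\to1-c$. Fix $m\ge3$ with $s<1$ and $\varepsilon>0$, and begin with $\mathbf C=\operatorname{diag}(L,\dots,L,c)$.

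A regular simplex of $m$ unit vectors in $\mathbf e_m^\perp$ has the overlap matrix $\mathbf H_0$ with off-diagonal entries $-1/(m-1)$. Its objective value $R_0$ is given by

$$
4R_0=\frac m{m-1}L^2-2mL .
$$

For general weights let $\mathbf r=\mathbf B\mathbf e_m$ and $\rho=\|\mathbf H-\mathbf H_0\|+|\mathbf r|$. The matrix $\mathbf H-\mathbf r\mathbf r^T$ is the Gram matrix of $m$ vectors in $\mathbf e_m^\perp$, so it has a unit null vector $\mathbf w$. The kernel of $\mathbf H_0$ is spanned by $(1,\dots,1)^T$. We can therefore fix $0<\rho_0<1$ so small that, whenever $\rho\le\rho_0$, we have $0<|h_{ij}|<1$ for $i\ne j$ and can choose $\mathbf w$ with $0<w_k\le\sqrt{2/m}$ for all $k$.

Assume $\rho\le\rho_0$. From $\mathbf G=L(\mathbf H-\mathbf r\mathbf r^T)+c\,\mathbf r\mathbf r^T$ we get $d_k=L-(L-c)r_k^2$ and

$$
-\mathbf w^T\mathbf K\mathbf w=\sum_kd_kw_k^2-c(\mathbf w^T\mathbf r)^2\ge L-s|\mathbf r|^2>0 .
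$$

Since $\mathbf K$ has zero diagonal, Cauchy-Schwarz gives

$$
(\mathbf w^T\mathbf K\mathbf w)^2\le\|\mathbf K\|^2\Big(1-\sum_kw_k^4\Big)\le\frac{m-1}m\|\mathbf K\|^2 . \tag{C.1}
$$

Consequently,

$$
4R=\|\mathbf K\|^2-2\operatorname{tr}\mathbf G
\ge\frac m{m-1}\big(L-s|\mathbf r|^2\big)^2-2mL+2(L-c)|\mathbf r|^2
\ge4R_0+2\varepsilon|\mathbf r|^2 .
$$

The equality $R=R_0$ requires $\mathbf r=\mathbf 0$ and equality throughout (C.1). Then all $w_k$ are equal, and so are all off-diagonal entries of $\mathbf G=L\mathbf H$. Together with $\mathbf H\mathbf w=\mathbf 0$, this forces $\mathbf H=\mathbf H_0$, that is, $\rho=0$. Hence there is $\tau>0$ such that $R\ge R_0+\tau$ on the compact set $\{\rho=\rho_0\}$.

Now perturb the $m-1$ eigenvalues $L$ into distinct values greater than $c$, so slightly that $R$ changes everywhere by less than $\tau/2$. The new objective attains its minimum over $\{\rho\le\rho_0\}$ at a point with $\rho<\rho_0$, and this point is a local minimum. The new matrix has distinct eigenvalues, so any two of its unit eigenvectors have overlap $0$ or $\pm1$. Since $0<|h_{ij}|<1$ for all $i\ne j$, at most one weight vector is an eigenvector. Q.E.D.
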